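# Limits of Discrete and Hidden Markov Patrols Against Regular Sets of Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the general Markov model of patrolling of Nagórko et al., only an observation from a finite set $I$ can trigger an attack. Hidden Markov strategies then suffice, and the authors ask whether discrete strategies, which use finitely many move probabilities, approximate all others. For finite $I$ they do. We show that both conclusions can fail when $I$ is an infinite regular set. For every $\delta\in(0,\frac12)$ we construct a game on a directed graph, with a regular $I$, where capture probability $1-\delta$ can be guaranteed but no discrete strategy guarantees $\delta$, even with unbounded memory. A second construction gives the same gap for hidden Markov strategies, and shows that it is undecidable whether the value is at least $1-\delta$ or at most $\delta$. The bound $\delta$ cannot be lowered to zero: for regular $I$ and nonnegative payoffs, if some strategy has positive value, then so does a discrete hidden Markov strategy. This condition is decidable, but not in primitive recursive time.

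## 1 INTRODUCTION

A patrol guarding a port or a pipeline may be watched long before it meets an intruder. Its route must therefore be randomized, and a controller with a finite description must carry out the randomization. How much protection this requirement costs depends on what the attacker can do with the observations.

Two cases are well understood. When the attacker may strike after any history, Brázdil et al. [2015] compute a nearly optimal finite-memory strategy in exponential time. Klaška et al. [2021] extend the near-optimality of finite memory to long edges and imperfect detection. At the other end, Nagórko et al. [2024] let the attacker strike only when the latest positions of the patrol form a word from a finite set $I$ of *actionable observations*. Their SHIELD algorithm optimizes over hidden Markov strategies by bisection and linear programming. Finite hidden state also underlies recent synthesis methods [Kůr et al., 2025, John et al., 2026].

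Nagórko et al. single out finiteness as the key property of $I$, and they acknowledge that having to assume an observation length is a weakness. In their Section 2.4.4 they also leave open whether every strategy can be approximated against $I$ by a discrete one. Both points suggest studying attackers whose actionable observations are recognized by a finite automaton, with no known bound on their length. Such *regular* sets include both cases above, so one might expect finite controllers to remain adequate. We show that they do not, and we establish a guarantee that survives. Our results, for every $\delta\in(0,\frac12)$, are the following.

1. For finite $I$, discrete strategies lose nothing, by a standard argument (Lemma 2.1). There is a game with an infinite regular $I$ where a hidden Markov strategy guarantees capture probability $1-\delta$ and no discrete strategy guarantees $\delta$ (Theorem 4.1).

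2. For regular $I$, no algorithm distinguishes value at least $1-\delta$ from value at most $\delta$ (Theorem 5.1).

3. There is a game with a regular $I$ and value at least $1-\delta$ where no hidden Markov strategy guarantees $\delta$. For the finite truncations of this $I$, SHIELD needs probabilities that are doubly exponentially small in the observation length to reach value $\delta$ (Theorem 5.2).

4. For regular $I$ and nonnegative payoffs, a positive game value implies that some discrete hidden Markov strategy has positive value. Positivity is decidable (Theorem 6.1), but not in primitive recursive time (Theorem 6.2).

The counterexamples use directed graphs and sets $I$ built for the purpose, and both depend on $\delta$.

Several ingredients come from other areas. Hidden Markov processes can have infinitely many conditional probabilities [Blackwell, 1957]; we show that a game can force this on every useful strategy. Inapproximability is known for partially observable planning [Madani et al., 2003], whereas our defender sees everything. Our reductions treat the observation window as a queue that can lose symbols, and they draw on lossy channel systems [Abdulla and Jonsson, 1996, Schnoebelen, 2002]. The decision procedure iterates over downward-closed regular sets, as in Baier et al. [2006], and the resulting strategy adapts the Markov measure of Parry [1964].

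We use one running example, which becomes the game of Theorem 4.1.

**Example 1.1.** A boat leaves its base and joins a loop around a harbour basin at any point. After some laps it exits through a gate and returns along one of several channels. An observer on shore records an uninterrupted stretch of this motion. The defender knows which kinds of record can trigger an attack, but not how long the observer is willing to watch.

## 2 THE MODEL

### 2.1 STRATEGIES AND PAYOFFS

We follow Nagórko et al. [2024]. A **physical space** is a finite directed graph $(L,R)$ without dead ends. For a path $p$, let $|p|$ be its number of locations and $\bar p$ its last location. A **factor** of a word is a nonempty contiguous subword.

A **strategy** is a probability measure $\mu$ on infinite paths. Let $P_\theta(p)$ be the probability that $p$ is traversed starting at time $\theta$, and let $P=P_0$. The strategy

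- is **shift-invariant** if $P_\theta=P$ for all $\theta$;
- is **discrete** if the ratios $P(ps)/P(p)$, for $s\in L$ and $P(p)>0$, take finitely many values;
- has a **hidden Markov model** if it is the image of a stationary finite Markov chain under a map from states to locations.

A discrete strategy may depend on time and on the entire history.

There is a finite set $T$ of **attack plans**. Plan $j$ resolves within $\tau_j$ turns, and the defender's payoff $G_j$ is a nonnegative function on paths of length $\tau_j$.

Our lower bounds use **simple patrolling games**. These have one patrolling unit, and $T$ is a set of targets of value 1 with a common attack time. Each location covers some targets. We have $G_j(p)=1$ if a location of $p$ covers $j$, and $G_j(p)=0$ otherwise.

### 2.2 ACTIONABLE OBSERVATIONS

Let $I$ be a set of nonempty paths. The **value of $\mu$ against $I$** and the **game value** are

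$$V_I(\mu)=\inf_{\theta\ge0,\ i\in I,\ j\in T}\ \sum_u \frac{P_\theta(iu)}{P_\theta(i)}\,G_j(\bar i u),\qquad v_I=\sup_\mu V_I(\mu).$$

Here $u$ ranges over the continuations of $i$ of length $\tau_j-1$. Observations of probability zero are ignored, as in SHIELD's linear program.

Our only change to the model is that $I$ may be infinite. It is **regular** if a finite automaton accepts it, and algorithms receive it in that form. Let $I_h=\{i\in I:|i|\le h\}$. Then $V_I(\mu)=\inf_h V_{I_h}(\mu)$, so $V_I(\mu)$ is the guarantee against the finite attackers $I_h$ when $h$ is unknown.

**Example 2.1.** In the harbour, the stretches of the loop that end with a passage through the gate form an infinite regular set.

### 2.3 THE FINITE CASE

The following lemma uses standard averaging and Markov approximation. It answers the question of Nagórko et al. for finite $I$. All proofs are in Appendix B.

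**Lemma 2.1.** *For every $I$ and every strategy $\mu$ there is a shift-invariant $\mu'$ with $V_I(\mu')\ge V_I(\mu)$. If $I$ is finite, then $\mu'$ can be chosen to be discrete and to have a hidden Markov model.*

## 3 A RULE SYSTEM

### 3.1 RULES AND CONFIDENCE

A **rule system** is a finite directed graph $(Q,E)$ without dead ends, together with a set of **rules** $w\Rightarrow c$. The **premise** $w$ is a nonempty path and the **conclusion** $c$ is a vertex. The system is **regular** if, for each $c$, the premises with conclusion $c$ form a regular set.

A **process** $\nu$ is a strategy on $(Q,E)$, and we call it stationary if it is shift-invariant. Let $\nu_t(w)$ be the probability that $w$ occurs *ending* at time $t$. This is zero if $|w|>t+1$. For a stationary process we write $\nu(w)$ for the probability of $w$ at any given place. A process has **confidence** $\xi\in[0,1]$ if

$$\nu_{t+1}(wc)\ge\xi\,\nu_t(w)\quad\text{for every rule } w\Rightarrow c \text{ and every } t\ge1.$$

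We **forbid** a path $w$ by adding a rule whose conclusion is not a successor of $\bar w$. Positive confidence then forces $\nu_t(w)=0$ for $t\ge1$.

**Lemma 3.1.** *From a regular rule system one can compute a simple patrolling game with $|T|=|Q|$ and a regular set $I$ with the following properties.*

*(a) A stationary process with confidence $\xi$ yields a shift-invariant strategy $\mu$ with $V_I(\mu)\ge\xi$. If the process has a hidden Markov model, then so does $\mu$.*

*(b) A strategy $\mu$ with $V_I(\mu)\ge\xi$ yields a process with confidence $\xi$. The process is discrete if $\mu$ is discrete, and stationary if $\mu$ is shift-invariant.*

A rule by itself only bounds a probability from below. Conflicting rules also bound probabilities from above, even when the confidence is small.

**Lemma 3.2.** *Let $u_1\Rightarrow c_1,\dots,u_r\Rightarrow c_r$ be rules with distinct conclusions, where each premise is a suffix of the next. If $\nu$ has confidence $\xi$, then $\nu_t(u_1)\ge r\xi\,\nu_t(u_r)$ for all $t\ge1$.*

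**Example 3.1.** Suppose that the channel the boat should take depends on the length, modulo $r$, of the stretch observed before the gate. Then lengthening that stretch by $r$ must divide its probability by at least $r\xi$.

### 3.2 SORTIES

Our rule systems have a **base** vertex $\star$, which can occur in a premise only as its first vertex. A **sortie** is a path that starts at $\star$, does not revisit it, and ends at a predecessor of $\star$. An occurrence of a premise in a sortie is **obeyed** if the next vertex is the conclusion of the rule. The vertex after the end of a sortie is $\star$. When sorties have weights, each occurrence counts with the weight of its sortie.

**Lemma 3.3.** *Give the sorties nonnegative weights such that the sum of weight times length is positive and finite. Suppose that, for each rule, at least a fraction $\xi$ of the weight of the occurrences of its premise is obeyed. Then there is a stationary process with confidence $\xi$. It has a hidden Markov model if a finite Markov chain can generate a sortie with probability proportional to its weight.*

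## 4 A GAP FOR DISCRETE STRATEGIES

We now make the harbour precise. Fix $\delta\in(0,\frac12)$, an integer $r\ge2/\delta^2$, and a channel length $K$ that is chosen in the proof. The vertices are the base $\star$, a gate $x$, a bypass $y$, loop vertices $c_a$, and channel vertices $d_{a,k}$, where $a\in\mathbb Z_r$ and $1\le k\le K$. The edges are

$$\star\to c_a,\quad c_{a+1}\to c_a,\quad c_0\to x,\quad c_0\to y\to x,\quad x\to d_{a,1},\quad d_{a,k}\to d_{a,k+1},\quad d_{a,k}\to\star.$$

Let $w_m=c_{m-1}\cdots c_1c_0$ and $D_m^k=d_{m,1}\cdots d_{m,k}$. Loop and channel indices are taken modulo $r$, and $w_0$ and $D_m^0$ are empty. The following rules form a regular system.

- **(L1)** $c_0\Rightarrow y$.
- **(L2)** $w_m\Rightarrow c_{-1}$ for $m\ge2$.
- **(L3)** $w_mxD_m^k\Rightarrow d_{m,k+1}$ for $m\ge0$ and $0\le k<K$.
- **(L4)** The paths $yxD_0^K$ and $\star\, w_mxD_m^K$, for $m\ge1$, are forbidden.

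By (L3) and (L4), a direct exit through the gate must remain possible after arbitrarily many laps. By Lemma 3.2, such exits become rare faster than (L2) allows long runs of laps to become rare. So the exit probability must take arbitrarily small positive values.

**Theorem 4.1.** *For every $\delta\in(0,\frac12)$ there are a simple patrolling game and a regular set $I$ such that some strategy with a hidden Markov model has $V_I\ge1-\delta$, while every discrete strategy, shift-invariant or not, has $V_I<\delta$.*

## 5 A GAP FOR HIDDEN MARKOV MODELS

### 5.1 A QUEUE IN THE OBSERVATION WINDOW

If a word has positive probability, then so do its suffixes. At positive confidence, so do its extensions by rules. A window can therefore lose symbols at the front and gain them at the back, like a queue.

In Appendix A we use this to simulate a queue machine with two kinds of steps. In a *flat* step, the probability of the window may be halved, even at confidence $1-\delta$. In a *steep* step it must at least double, even at confidence $\delta$. An endless run of steep steps is thus impossible. The main work is to build a good strategy when there is no such run. The strategy must also obey the rules for all factors of each window, which may represent corrupted computations.

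**Theorem 5.1.** *Given a rational $\delta\in(0,\frac12)$ and a two-counter machine $\mathcal M$, one can compute a simple patrolling game and a regular set $I$ such that $v_I\le\delta$ if $\mathcal M$ halts from zero counters, and $v_I\ge1-\delta$ otherwise.*

This halting problem is undecidable [Minsky, 1967]. Hence no algorithm approximates $v_I$ for all regular $I$ within a fixed additive error below $\frac12$.

### 5.2 A PRECISION BOUND FOR SHIELD

**Theorem 5.2.** *For every $\delta\in(0,\frac12)$ there are a simple patrolling game, a regular set $I$ with $v_I\ge1-\delta$, and a constant $c>0$ with the following properties.*

*(a) For all large $h$, every shift-invariant strategy with $V_{I_h}\ge\delta$ satisfies $0<P(i)\le2^{-2^{ch}}$ for some $i\in I_h$.*

*(b) Every strategy with a hidden Markov model has $V_I<\delta$.*

Part (a) concerns finite sets, so it applies to SHIELD as originally stated. In its linear program, $P(i)$ is a sum of stationary probabilities of hidden states [Nagórko et al., 2024, Lemma 4.3]. Whichever strategy space is used, a solution of value at least $\delta$ against $I_h$ has a positive variable of size at most $2^{-2^{ch}}$.

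## 6 A POSITIVITY THEOREM

In Theorems 4.1 and 5.2 the restricted strategies cannot be held to value zero, and the undecidability in Theorem 5.1 disappears at threshold zero.

**Theorem 6.1.** *Consider any game of Section 2.1 and any regular $I$. If $v_I>0$, then some discrete strategy with a hidden Markov model has $V_I>0$. For rational payoffs, it is decidable whether $v_I>0$.*

The procedure repeatedly deletes paths that no shift-invariant strategy of positive value can use. A well-quasi-order (Appendix A.3) ensures that it stops. This argument gives no practical time bound, and none is possible.

**Theorem 6.2.** *For simple patrolling games with regular $I$, no algorithm with primitive recursive running time distinguishes $v_I=0$ from $v_I\ge1/(8|T|)$.*

## 7 CONCLUSIONS

Finiteness of the set of actionable observations cannot be relaxed to recognition by a finite automaton. Under that relaxation, discrete strategies and hidden Markov strategies can each lose almost all of the capture probability, and the value cannot be approximated. A discrete hidden Markov strategy still secures a positive value whenever any strategy does. We do not know whether the same gaps occur on undirected graphs.

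## References

P. A. Abdulla and B. Jonsson. Undecidable verification problems for programs with unreliable channels. *Information and Computation*, 130, 1996.

C. Baier, N. Bertrand, and Ph. Schnoebelen. On computing fixpoints in well-structured regular model checking, with applications to lossy channel systems. arXiv:cs/0606091, 2006.

D. Blackwell. The entropy of functions of finite-state Markov chains. *Transactions of the First Prague Conference on Information Theory*, 1957.

T. Brázdil, P. Hliněný, A. Kučera, V. Řehák, and M. Abaffy. Strategy synthesis in adversarial patrolling games. arXiv:1507.03407, 2015.

P. Chambart and Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. *LICS*, 2008.

G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society*, 1952.

Y. John, G. Diaz-Garcia, J. R. Marden, and F. Bullo. Deceptive stochastic patrolling via Markov chain lifting. arXiv:2610.10903, 2026.

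D. Klaška, A. Kučera, V. Musil, and V. Řehák. Regstar: efficient strategy synthesis for adversarial patrolling games. *UAI*, 2021.

M. Kunc. Regular solutions of language inequalities and well quasi-orders. *Theoretical Computer Science*, 348, 2005.

V. Kůr, V. Musil, and V. Řehák. Memory assignment for finite-memory strategies in adversarial patrolling games. arXiv:2505.14137, 2025.

A. Lopez. Labelled well quasi ordered classes of bounded linear clique-width. *MFCS*, 2025.

O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

A. Nagórko, M. Waniek, M. Róg, M. Godziszewski, B. Rosiak, and T. P. Michalak. General Markov model for solving patrolling games. *UAI*, 2024.

W. Parry. Intrinsic Markov chains. *Transactions of the American Mathematical Society*, 112, 1964.

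Ph. Schnoebelen. Verifying lossy channel systems has nonprimitive recursive complexity. *Information Processing Letters*, 83, 2002.

I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72, 1990.

## A AUXILIARY DEFINITIONS

### A.1 A QUEUE MACHINE

Given $\mathcal M$ and an integer $b\ge3$, we define a deterministic machine with finite control and a queue containing exactly one marker $\#$. In state *grow* it appends a blank and enters state *start*. In every other state it removes the front symbol and appends one symbol, which is $\#$ exactly when the removed symbol is $\#$.

Let $n\ge2$ be the size of the queue. A **sweep** processes the $n-1$ ordinary symbols and then the marker. Each ordinary symbol holds a base-$b$ digit and three bits. From *start*, the machine runs two stages.

1. **Delay.** Rotate the queue until the marker has been processed. Clear the base-$b$ counter in one sweep. Increment it once per sweep until it overflows.

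2. **Test.** Clear the three bit tracks in one sweep. One track is a binary clock. The other two store the counters of $\mathcal M$ as their numbers of ones. Starting from the first instruction, execute one instruction of $\mathcal M$ and increment the clock in each sweep. If the clock overflows or a counter runs out of room, enter *grow* at the end of the sweep. Otherwise, if $\mathcal M$ has halted, restart the test.

States of the test are **steep**. All other states, including *grow*, are **flat**. We use three properties.

- **(P1)** From *start*, at least $b^{n-1}$ flat steps precede *grow*.
- **(P2)** If $\mathcal M$ halts, then the run from *grow* with queue $\#$ eventually has only steep steps.
- **(P3)** If $\mathcal M$ does not halt, then from any state and any queue of size $n$ the machine reaches *grow*, making at most $3^{n+1}$ steep steps.

Property (P1) is immediate. Property (P2) holds because the test restarts forever once the queue is large enough. For (P3), the delay always ends by overflow. A test entered midway ends or restarts within $1+2^{n-1}$ sweeps, counting the partial one. After a restart the simulation is faithful, so it reaches *grow* within another $1+2^{n-1}$ sweeps. Finally, $n(2^n+2)\le3^{n+1}$.

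A **letter** is a triple consisting of a state, the symbol appended last, and a **label** in $\mathbb Z_3$ that records the queue size. Let $\Sigma$ be the set of letters. For fixed $\mathcal M$ we have $|\Sigma|=O(b)$. A letter and a front symbol determine the next letter. We say that $a'$ **may follow** $a$ if it arises from $a$ in this way for some front symbol. The label changes only after a *grow* letter, and exactly one letter may follow a *grow* letter.

The only **configuration** of length one is $a_0=(\textit{grow},\#,1)$. A configuration of length $n\ge2$ is a word $z=z_1\cdots z_n$ in which each letter may follow the previous one, exactly one letter carries $\#$, and $z_n$ has label $n\bmod3$. It represents the queue of its symbols and the state of $z_n$. Letters and configurations are flat or steep according to their state.

Let $f(z)$ be the letter produced by one step from $z$. The next configuration is $z^+=zf(z)$ in state *grow*, and $z^+=z_2\cdots z_nf(z)$ otherwise.

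### A.2 THE RULE SYSTEM OF THE MACHINE

Put $\kappa=\delta/2$ and $\rho=1-\kappa$. Choose $r$ with $r\delta^2\ge2$ and $\rho^r\le\kappa/2$. Set

$$B=\kappa^{-r},\quad \Lambda=|\Sigma|B^3,\quad H_n=\Lambda^{3^n},\quad \varepsilon_n=H_n^{-8},\quad U=2|\Sigma|B/\kappa^2.$$

Since $|\Sigma|=O(b)$, we can choose $b\ge72\log_2\Lambda$. Then choose $K$ with $U\rho^K\le\varepsilon_1$.

Each letter $a$ has a **cell**, which is a path $(a,1)\to\dots\to(a,r)$. The other vertices are $\star$, $d_1,\dots,d_{r-1}$ and $e_1,\dots,e_K$. We add these edges:

- $(a,r)\to(a',1)$ whenever $a'$ may follow $a$;
- $\star\to(a,s)$, $(a,r)\to\star$ and $(a,r)\to d_s\to\star$, for all $a$ and $s$;
- $(a,s)\to\star$ for flat $a$ and all $s$;
- $\star\to e_1\to\dots\to e_K\to(a_0,1)$, and $e_k\to\star$ for all $k$.

For a configuration $z$ of length $n$, let $z[s,s']$ be the path through its cells from $(z_1,s)$ to $(z_n,s')$. The rules are as follows.

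- **(R1)** For flat $z$: $z[1,s]\Rightarrow(z_n,s+1)$ for $s<r$, and $z[1,r]\Rightarrow(f(z),1)$.
- **(R2)** For steep $z$: $z[s,r]\Rightarrow d_s$ for $s<r$, and $z[r,r]\Rightarrow(f(z),1)$.
- **(R3)** $(a,r)\Rightarrow\star$ for $a\ne a_0$; $\ \star\Rightarrow e_1$; $\ e_k\Rightarrow e_{k+1}$ for $k<K$; and $e_K\Rightarrow(a_0,1)$.

Configurations form a regular set, and $f(z)$ depends only on $z_1$ and $z_n$. So the system is regular and computable from $\mathcal M$ and $\delta$.

### A.3 AN ORDER ON WORDS

Let $\phi$ be a morphism from the nonempty words over $L$ to a finite semigroup. Let $\preceq$ be the reflexive and transitive closure of the steps

$$x\,e\,y\ \preceq\ x\,e\,m\,e\,y\qquad\text{where } e \text{ is nonempty and } \phi(eme)=\phi(e).$$

The words $x,m,y$ may be empty. This order is compatible with concatenation. Comparable words have the same image under $\phi$ and the same last letter.

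A quasi-order is a **well-quasi-order** if every infinite sequence has terms $u_k\preceq u_l$ with $k<l$.

**Lemma A.1.** *If $u\preceq v$, then every factor of $u$ is $\preceq$ some factor of $v$. Moreover, $\preceq$ is a well-quasi-order.*

Related orders were studied by Kunc [2005], and factorization forests have been combined with embedding orders before, for instance by Lopez [2025]. We give a proof because we need the statement about factors.

## B PROOFS

### B.1 THE PROOF OF LEMMA 2.1

The condition $V_I(\mu)\ge\xi$ is equivalent to

$$\sum_uP_\theta(iu)\big(G_j(\bar iu)-\xi\big)\ge0\quad\text{for all }\theta\ge 0,\ i\in I,\ j\in T.$$

These inequalities are preserved by shifts, averages and weak limits. The space of infinite paths is compact, so the averages of the first $n$ shifts of $\mu$ have a weak limit point $\mu'$. It is shift-invariant, and $V_I(\mu')\ge V_I(\mu)$.

Now let $I$ be finite, let $k\ge\max_i|i|+\max_j\tau_j$, and let $P$ refer to $\mu'$. Take the paths of length $k$ with positive probability as states. From state $p$, append $s$ with probability $P(ps)/P(p)$ and delete the first location. The distribution $P$ is stationary for this chain. Projecting states to their first locations gives a discrete strategy with a hidden Markov model. It agrees with $\mu'$ on paths of length at most $k$, so it has the same value. $\square$

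### B.2 THE PROOF OF LEMMA 3.1

Let $N=|Q|+2$ and name the vertices $2,\dots,N-1$. The locations are pairs $(q,s)$ with $q\in Q$ and **phase** $s\in\{0,\dots,N-1\}$. The routes are $(q,s)\to(q,s+1)$ for $s<N-1$, and $(q,N-1)\to(q',0)$ for $(q,q')\in E$. A patrol thus passes through a sequence of **blocks**, which is a path in $(Q,E)$.

Let $T=Q$, with attack time $N-1$. Target $j$ is covered from $(j,0)$ and from every location of phase $j-1$. For each rule $w\Rightarrow c$, put into $I$ all paths whose sequence of blocks is $w$ and whose last phase is $c$. This set is effectively regular.

An attack starting in phase $c\in Q$ lasts through phases $c,\dots,N-1,0,\dots,c-2$. Only phase $c-1$ is missing. So an attack on $j\ne c$ is always intercepted, and an attack on $c$ is intercepted exactly when the next block is $c$.

(a) Draw the blocks from $\nu$, and independently draw a uniform initial phase. The result is shift-invariant. A hidden Markov model for $\nu$ extends to it by adding the phase to the state. An observation from the rule $w\Rightarrow c$, made at a given time, specifies the initial phase and an occurrence of $w$ at a given place. The next block is then $c$ with probability $\nu(wc)/\nu(w)\ge\xi$.

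(b) Fix an initial phase $s_0$ of positive probability. Let $\nu$ be the law of the blocks conditioned on $s_0$. Consider a rule $w\Rightarrow c$ and $t\ge1$ with $|w|\le t+1$. Choose the observation from this rule that starts in phase $N-1$ if $|w|\ge2$, and in phase $c$ if $|w|=1$. At a suitable nonnegative time, it occurs exactly when the initial phase is $s_0$ and $w$ ends at block $t$. The attack on $c$ gives $\nu_{t+1}(wc)\ge\xi\nu_t(w)$.

After a nonempty prefix, each move probability of $\nu$ is a move probability of $\mu$. So discreteness is preserved. If $\mu$ is shift-invariant, then its phase is uniform, and shifting by $N$ shows that $\nu$ is stationary. In that case every observation $i$ from a rule with premise $w$ satisfies

$$P(i)=\nu(w)/N,\qquad |i|\le N|w|.\tag{1}$$

Note that the inequality for each rule uses only that rule's observations. $\square$

### B.3 THE PROOFS OF LEMMAS 3.2 AND 3.3

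For Lemma 3.2, consider the $r$ events that $u_kc_k$ ends at time $t+1$. They are disjoint, and each implies that $u_1$ ends at time $t$. Each has probability at least $\xi\nu_t(u_k)\ge\xi\nu_t(u_r)$. $\square$

For Lemma 3.3, consider the Markov chain on pairs (sortie, position) that moves along a sortie and then draws a new one in proportion to weight. Giving each pair the weight of its sortie defines a finite invariant measure. Normalize it and project to vertices.

A premise cannot cross from one sortie into the next. So $\nu(w)$ and $\nu(wc)$ are proportional, with the same constant, to the weights of all occurrences and of obeyed occurrences of $w$. If a finite chain generates the sorties, then restarting it at $\star$ and taking its stationary version gives the same process. $\square$

### B.4 THE PROOF OF THEOREM 4.1

By Lemma 3.1, it suffices to prove both claims for processes in the system (L1)–(L4).

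**A process with confidence $1-\delta$.** Put $\rho=1-\delta/2$. Let $\kappa\in(0,\frac12)$ be small, and choose $K\ge2$ with $\rho^{K-1}\le\kappa^2$. Constants in $O(\cdot)$ depend only on $\rho$.

For each $m\ge0$, **family** $m$ is a random sortie $\star\,\pi\,x\,D_m^k$, scaled to total weight $\kappa^m$. Its **depth** $k\in\{1,\dots,K\}$ satisfies $\Pr[k\ge i]=\rho^{i-1}$ for $1\le i\le K$, and

$$\pi=\begin{cases}w_{m+1}&\text{if }k=K,\\ w_m&\text{if }k<K,\ m\ge1,\\ w_{1+\ell r}\,y&\text{if }k<K,\ m=0.\end{cases}$$

The number of laps $\ell\ge0$ is independent of $k$, with $\Pr[\ell\ge i]=\kappa\rho^{i-1}$ for $i\ge1$.

Call sorties of the third kind **ordinary**. Their total weight is at least $1-\kappa^2$. The other sorties with $\pi=w_{m'}$ have total weight at most $2\kappa^{m'}$. Hence, for $m\ge1$, the occurrences of $w_m$ outside ordinary sorties have weight at most

$$\sum_{m'\ge m}2(m'-m+1)\kappa^{m'}=O(\kappa^m).\tag{2}$$

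We check each rule.

*(L1).* An ordinary sortie has one obeyed and $\ell$ disobeyed occurrences of $c_0$, and $\mathbb E\ell=O(\kappa)$. By (2), the obeyed fraction is $1-O(\kappa)$.

*(L2).* In an ordinary sortie, $w_m$ with $m\ge2$ ends at the end of lap $i$ exactly when $1+ir\ge m$ and $i\le\ell$. This occurrence is obeyed when $\ell>i$, which happens for a fraction $\rho$ of its weight. Taking $i=m$ shows that these occurrences have weight at least $(1-\kappa^2)\kappa\rho^{m-1}$. By (2), the obeyed fraction is at least $\rho-O((\kappa/\rho)^{m-1})\ge\rho-O(\kappa)$.

*(L3) with $k=0$.* All of family $m$ contains and obeys the premise $w_mx$. Its other occurrences are in families $m'>m$, and in the sorties of depth $K$ of family $m-1$. They have weight $O(\kappa^{m+1})$, so the obeyed fraction is $1-O(\kappa)$.

*(L3) with $k\ge1$.* The premise occurs exactly in the sorties of depth at least $k$ of the families $m'\ge m$ with $m'\equiv m\pmod r$. The obeyed fraction is $\rho$.

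*(L4).* The sorties of depth $K$ are $\star\,w_{m+1}xD_m^K$. They avoid $y$, and $m+1\not\equiv m\pmod r$. So no forbidden path occurs.

For small $\kappa$, all these fractions are at least $1-\delta$. A random sortie is determined by a choice among finitely many types and a geometrically distributed number of further laps. So a finite chain generates it, and Lemma 3.3 gives a process with a hidden Markov model.

**No discrete process has confidence $\delta$.** Let $\nu$ be any process with confidence $\delta$. Every infinite path visits $c_0$ infinitely often. By (L1), there are infinitely many $t\ge2$ with $\nu_t(x)>0$. Fix one of them.

Suppose that $\nu_t(w_mx)>0$ and $m<t$. By (L3), $\nu_{t+K}(w_mxD_m^K)>0$. This occurrence starts at time $t-m\ge1$, so some vertex precedes it. By (L4), that vertex is almost surely $c_m$. Thus $\nu_t(w_{m+1}x)>0$, and by induction $\nu_t(w_tx)>0$. The word $w_tx$ here starts at time zero.

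Write $t=a+nr$ with $2\le a\le r+1$. Lemma 3.2, applied to $w_{m+1}x,\dots,w_{m+r}x$, gives $\nu_t(w_mx)\ge r\delta\,\nu_t(w_{m+r}x)$. Therefore

$$0<\nu_t(w_tx)\le(r\delta)^{-n}.$$

Let $p$ be the least positive probability of starting with one of $w_2,\dots,w_{r+1}$. The word $w_a$ is a prefix of $w_t$, so the process starts with it with probability at least $p$. By (L2), each further lap has conditional probability at least $\delta$. Hence the process starts with $w_t$ with probability at least $p\delta^n$.

The probability of moving to $x$ after the history $w_t$ is therefore positive and at most $(r\delta^2)^{-n}/p\le2^{-n}/p$. Since $t$ is arbitrarily large, $\nu$ is not discrete. $\square$

### B.5 THE PROOF OF THEOREM 5.1

We use the rule system of Appendix A.2. By Lemmas 2.1 and 3.1, it suffices to consider stationary processes.

**The halting case.** Let $\nu$ be stationary with confidence $\delta$, and put $F(z)=\nu(z[1,1])$.

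Suppose that $\nu(\star)=0$. Then the process runs through complete cells only. Since $a_0$ may not follow itself, some $(a,r)$ with $a\ne a_0$ has positive probability, which contradicts (R3). So $\nu(\star)>0$, and (R3) gives $F(a_0)>0$.

For flat $z$, rule (R1) gives $F(z^+)\ge\delta^rF(z)$, because $z^+[1,1]$ is a suffix of $z[1,r]\,(f(z),1)$. For steep $z$, the last cell has no early exit, so $\nu(z[1,r])=F(z)$. Also, $z^+[1,1]$ is a suffix of $z[r,r]\,(f(z),1)$. By (R2) and Lemma 3.2,

$$F(z^+)\ge\delta\,\nu(z[r,r])\ge r\delta^2F(z)\ge2F(z).\tag{3}$$

Thus $F$ is positive along the run from $a_0$ and at least doubles in every steep step. If $\mathcal M$ halts, then (P2) contradicts $F\le1$. Hence $v_I\le\delta$.

**The non-halting case.** We construct sorties for Lemma 3.3 in four steps.

*Step 1: flows.* By (P3), the map $z\mapsto z^+$ has no cycles, and it never decreases length. So we may define recursively, for every configuration $z$ of length $n$,

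$$\mathrm{in}(z)=\sum_{y:\,y^+=z}\mathrm{out}(y),\qquad \mathrm{out}(z)=\varepsilon_n+\begin{cases}\mathrm{in}(z)/2&\text{if $z$ is flat},\\ B\,\mathrm{in}(z)&\text{if $z$ is steep},\end{cases}$$

except that $\mathrm{in}(a_0)=\varepsilon_1$. Let $S_n$ be the sum of $\mathrm{out}(z)$ over configurations of length $n$. Let $A_{n+1}$ be the same sum restricted to state *grow*. Then $S_1=A_2=\frac32\varepsilon_1$.

Unroll the recursion at a length $n\ge2$. Its sources are at most $|\Sigma|^n$ terms $\varepsilon_n$, and a total inflow $A_n$ arriving in state *start*. Each source reaches at most $|\Sigma|^n$ configurations of this length. By (P3) it is multiplied by at most $B^{3^{n+1}}$. By (P1) the inflow is also halved at least $b^{n-1}$ times before it reaches *grow*. Since $|\Sigma|^{2n}B^{3^{n+1}}\le H_n$,

$$S_n\le H_n(A_n+\varepsilon_n),\qquad A_{n+1}\le H_n\big(2^{-b^{n-1}}A_n+\varepsilon_n\big).$$

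The choice of $b$ gives $b^{n-1}\ge b\,3^{n-2}\ge8\cdot3^n\log_2\Lambda$, so $2^{-b^{n-1}}\le\varepsilon_n$. By induction, $A_{n+1}\le2H_n\varepsilon_n\le1$ for all $n\ge1$. For $m\ge2$ we have $H_m=H_{m-1}^3$, and therefore

$$(m+1)S_m\le3(m+1)H_{m-1}^{-4}\le H_{m-1}^{-3}.$$

Summing gives

$$\sum_{m\ge1}(m+1)S_m\le1,\qquad \sum_{m\ge n+2}(m+1)S_m\le2H_n^{-9}\le\varepsilon_n/B^2.\tag{4}$$

*Step 2: sorties.* Each configuration $z$ has its **own** sorties.

- If $z$ is flat, start weight $\rho^{-r}\mathrm{out}(z)$ along $\star\,z[1,1]$. At each of the $r$ premises of $z$, a fraction $\rho$ obeys the rule and the rest returns to $\star$.
- If $z$ is steep, then for each $s\le r$ send weight $\kappa^{r-s}\mathrm{out}(z)$ along $\star\,z[s,r]$ and on to the conclusion of that rule.

After the last prescribed move, a sortie returns to $\star$ as early as the graph allows.

In both cases the total weight is at most $B\,\mathrm{out}(z)$, and exactly $\mathrm{out}(z)$ enters the final cell $f(z)$. Each premise of $z$, at its intended place in these sorties, is obeyed with fraction at least $\rho$. For steep $z$ this holds because $z[s,r]$ occurs there in the sorties with index $s'\le s$, whose total weight is at most $\kappa^{r-s}\mathrm{out}(z)/\rho$.

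We add two further kinds of sortie. For each $a\ne a_0$, the sortie $\star\,(a,r)$ gets additional weight $B/\kappa$. Weight $U$ starts along $\star\,e_1$, and at each $e_k$ a fraction $\rho$ continues while the rest returns. The part that reaches $(a_0,1)$ has weight at most $\varepsilon_1=\mathrm{in}(a_0)$ and returns at once. By (4), the sum of weight times length is finite.

*Step 3: rules (R1) and (R2).* Fix a premise of a configuration $z$ of length $n$. An occurrence of it in an own sortie of $y$ makes $z$ a factor of $yf(y)$. Let $m=|y|$. If $m\le n+1$, this factor ends at position $m-1$, $m$ or $m+1$, and the labels modulo 3 determine it.

- At position $m$, we have $n\equiv m$, so $z=y$. This is the intended occurrence.
- At position $m+1$, we have $n\equiv|y^+|$, so $z=y^+$. These occurrences have total weight at most $\mathrm{in}(z)$. If $z$ is flat, the sorties stop at the first vertex of its last cell, so only the premise $z[1,1]$ is affected.
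- At position $m-1$, we have $n=m-1$. The label changes after $z$, so $z$ is in state *grow* and $y=z^+$. These occurrences are obeyed.

For $z=a_0$, the sorties through $e_K$ play the role of the second case. The added sorties $\star\,(a,r)$ contain no premise of (R1) or (R2). By (4), the occurrences with $m\ge n+2$ have total weight at most $B\sum_{m\ge n+2}(m+1)S_m\le\varepsilon_n/B$.

The definition of $\mathrm{out}(z)$ and the inequality $\rho^r\le\kappa/2$ now give the following bounds.

| Premise | Intended weight, at least | Other disobeyed weight, at most |
|---|---|---|
| $z[1,1]$, $z$ flat | $2\,\mathrm{out}(z)/\kappa$ | $\mathrm{in}(z)+\varepsilon_n/B\le2\,\mathrm{out}(z)$ |
| $z[1,s]$ with $s>1$, $z$ flat | $\mathrm{out}(z)$ | $\varepsilon_n/B\le\kappa\,\mathrm{out}(z)$ |
| $z[s,r]$, $z$ steep | $\mathrm{out}(z)/(\kappa B)$ | $\mathrm{in}(z)+\varepsilon_n/B=\mathrm{out}(z)/B$ |

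In each row the obeyed fraction is at least $\rho/(1+\kappa)\ge1-\delta$.

*Step 4: rules (R3).* By (4), a vertex $(a,r)$ occurs with weight at most $B$ in own sorties. For $a\ne a_0$, its added sortie obeys the rule with weight $B/\kappa$. The sorties not starting with $\star\,e_1$ have total weight at most $B+|\Sigma|B/\kappa\le\kappa U$. So the rules at $(a,r)$ and at $\star$ are obeyed with fraction at least $1/(1+\kappa)$. The rules at $e_k$ are obeyed with fraction $\rho$.

Lemmas 3.3 and 3.1 give $v_I\ge1-\delta$. $\square$

### B.6 THE PROOF OF THEOREM 5.2

By decreasing $\delta$, we may assume it is rational. Apply Theorem 5.1 to a machine $\mathcal M$ that loops without changing its counters. Then $v_I\ge1-\delta$. At each size $n\ge2$, the run from $a_0$ contains at least $2^{n-1}$ consecutive steep steps. Let $z$ be the first steep configuration of that size.

(a) Take $n=\lfloor h/(Nr)\rfloor$. The set $I_h$ contains all observations from (R3) and from the rules of configurations of length at most $n$. Only these rules are needed to show that $F(z)>0$ and to apply (3) along the steep steps. So a shift-invariant strategy with $V_{I_h}\ge\delta$ has $0<F(z)\le2^{-2^{n-1}}$. By (1), an observation $i$ from the premise $z[1,r]$ lies in $I_h$ and has $P(i)=F(z)/N$. We may take $c=1/(2Nr)$.

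(b) For a strategy with a hidden Markov model, let $\eta$ be its least positive stationary or transition probability. Then $P(i)>0$ implies $P(i)\ge\eta^{|i|}$. If its value against $I$ were at least $\delta$, this would contradict (a) for large $h$. $\square$

### B.7 THE PROOF OF LEMMA A.1

For the first claim it suffices to consider one step $xey\preceq xemey$. A factor of $xey$ either contains the displayed $e$, or lies within $xe$ or within $ey$. In the first case, apply the same step to the factor. In the other cases it is already a factor of $xemey$.

For the second claim, let $F_0=L$. Let $F_{k+1}$ consist of $F_k$, $F_kF_k$, and all products $u_1\cdots u_n$ of $n\ge2$ words from $F_k$ that have the same idempotent image under $\phi$. The factorization forest theorem [Simon, 1990] states that some $F_k$ contains all nonempty words. Well-quasi-orders are preserved by finite unions, by finite products, and by passing to finite sequences ordered by subsequence embedding [Higman, 1952].

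We show by induction that each $F_k$ is well-quasi-ordered. The set $F_0$ is finite, and the case $F_kF_k$ follows from compatibility with concatenation. Encode an idempotent product $u_1\cdots u_n$ by $u_1$, $u_n$ and the sequence of pairs $(u_i,u_{i+1})$. Every infinite sequence of such products has a term $u_1\cdots u_n$ and a later term $v_1\cdots v_{n'}$ with

$$u_1\preceq v_1,\quad u_n\preceq v_{n'},\quad u_i\preceq v_{p_i},\quad u_{i+1}\preceq v_{p_i+1}\qquad(1\le i<n)$$

for some $1\le p_1<\dots<p_{n-1}<n'$.

Put $p_0=0$, $p_n=n'$ and $Y_i=v_{p_{i-1}+1}\cdots v_{p_i}$. Then $u_i$ lies below both the first and the last term of $Y_i$. If $Y_i$ has one term, then $u_i\preceq Y_i$. Otherwise write $Y_i=v'mv''$, where $v'$ and $v''$ are those two terms. Idempotence gives $\phi(u_imu_i)=\phi(u_i)$, so $u_i\preceq u_imu_i\preceq Y_i$. Concatenating over $i$ completes the proof. $\square$

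### B.8 THE PROOF OF THEOREM 6.1

**The procedure.** Choose $\phi$ so that $\phi(w)$ determines whether $w$ is a path and whether $w\in I$. Call a nonempty word $w$ **viable** in a set $W$ if both conditions hold:

1. For some possibly empty word $x$, we have $(wx)^n\in W$ for all $n\ge1$.
2. If $w\in I$, then for each $j\in T$ there is $u$ with $|u|=\tau_j-1$, $wu\in W$ and $G_j(\bar wu)>0$.

Let $W_0$ be the set of nonempty paths. Let $W_{k+1}$ consist of the nonempty words all of whose factors are viable in $W_k$. Each $W_k$ is closed under factors, so condition 1 gives $W_{k+1}\subseteq W_k$.

Each $W_k$ is effectively regular. Indeed, viability of $w$ in $W_k$ depends only on its last letter, its membership in $I$, and its image in the transition monoid of a deterministic automaton for $W_k$. Both conditions can be tested in that finite monoid.

Each $W_k$ is also downward closed under $\preceq$. This holds for $W_0$ by the choice of $\phi$. If it holds for $W_k$, then viability in $W_k$ passes to smaller words, by compatibility with concatenation. The first part of Lemma A.1 then gives the claim for $W_{k+1}$.

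If the sequence never stabilized, we could pick $u_k\in W_k\setminus W_{k+1}$ for all $k$. Lemma A.1 would give $k<l$ with $u_k\preceq u_l\in W_{k+1}$, a contradiction. So we can compute a fixed point $W$. We show that $v_I>0$ exactly when $W$ is nonempty.

**Necessity.** Let $v_I>0$. By Lemma 2.1, some shift-invariant strategy has positive value. Suppose that all its nonempty paths of positive probability lie in $W_k$, and let $w$ be one of them. Condition 2 holds because the value is positive.

By Poincaré recurrence, some path of positive probability has more disjoint occurrences of $w$ than the automaton for $W_k$ has states. Two of them begin in the same automaton state, so the part $wx$ between their starting points can be repeated. Closure under factors gives condition 1. Hence all these paths lie in $W_{k+1}$, and by induction in $W$.

**Sufficiency.** Let $W$ be nonempty. Take a deterministic automaton for $W$, keeping only states that lie on accepting runs. Every nonempty path label is a factor of a word in $W$, so it lies in $W$. Conversely, condition 1 shows that each $w\in W$ labels a path inside a strongly connected component.

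Thus $W=C_1\cup\dots\cup C_g$, where $C_i$ is the set of nonempty path labels of one component. Discard components until no $C_i$ is contained in another. For each $i$, choose a word $s_i\in C_i$ that lies in no other $C_l$. To obtain it, take a word from each $C_i\setminus C_l$ and join these words along a path in component $i$.

For component $i$, take its paths with $|s_i|$ edges as hidden states. A transition shifts such a path by one edge, and a state projects to the label of its last edge. This graph is strongly connected. Let $M_i$ be its adjacency matrix, with weight $\beta_i$ on transitions into states whose label is $s_i$, and weight 1 on the others. The spectral radius of $M_i$ is continuous and unbounded in $\beta_i$. So we can choose the $\beta_i\ge1$ to make all spectral radii equal to one number $\lambda$.

Let $\alpha$ and $\gamma$ be positive left and right Perron vectors of $M_i$ with $\alpha\cdot\gamma=1$. Use the transition probabilities $M_i(\sigma,\sigma')\gamma_{\sigma'}/(\lambda\gamma_\sigma)$, whose stationary distribution is $\alpha_\sigma\gamma_\sigma$. A hidden path $\sigma_1\cdots\sigma_n$ then has probability

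$$\alpha_{\sigma_1}\gamma_{\sigma_n}\lambda^{1-n}\beta_i^{\,e},$$

where $e$ counts the states labelled $s_i$ among $\sigma_2,\dots,\sigma_n$.

Let $n_i(w)$ be the number of occurrences of $s_i$ in $w$. If the hidden path projects to $w$, then $|e-n_i(w)|\le|s_i|$. By determinism, each starting state begins at most one such path. So this chain gives $w$ probability

$$c_i(w)\,\lambda^{-|w|}\beta_i^{\,n_i(w)},$$

where $c_i$ has finite range and is positive exactly on $C_i$.

If $w\in C_i$, then $n_l(w)=0$ for $l\ne i$. The uniform mixture of the $g$ chains therefore satisfies

$$P(w)=c(w)\,\lambda^{-|w|}\prod_i\beta_i^{\,n_i(w)},$$

where $c=\frac1g\sum_ic_i$ has finite range and is positive exactly on $W$. The mixture has a hidden Markov model. It is discrete, because appending a location changes each $n_i$ by 0 or 1.

Let $p>0$ be its least positive move probability. Every continuation supplied by condition 2 has conditional probability at least $p^{\tau_j-1}$. There are finitely many payoff values, so $V_I>0$. $\square$

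### B.9 THE PROOF OF THEOREM 6.2

A **lossy channel system** is a finite control graph whose transitions write ($!m$) or read ($?m$) messages. A **run** is a path of transitions from the initial state, with a strictly increasing map $\pi$ that assigns to each read an earlier write of the same message. Whether some run enters a given bad state cannot be decided in primitive recursive time [Schnoebelen, 2002, Chambart and Schnoebelen, 2008].

Introduce a new message $\diamond$. Follow every write by $!\diamond$ and every read by $?\diamond$. Add a new initial state with a single transition $t_0$, labelled $!\diamond$, to the old one. These changes preserve reachability. Now successive reads on any path concern different messages.

Let $\Delta$ be the set of transitions. Our rule system has vertices $\Delta\cup\{\star\}$, edges between consecutive transitions, and edges in both directions between $\star$ and each transition. Its rules are:

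- $\star\Rightarrow t_0$, and $t\Rightarrow\star$ for all $t\in\Delta$;
- $z\Rightarrow t$ whenever $zt$ is a path of transitions and $t$ is a write;
- $z\Rightarrow t$ whenever $zt$ is a path of transitions and $t$ reads the message written by the first transition of $z$.

Transitions into the bad state are forbidden, using the conclusion $t_0$.

For a run $t_0\cdots t_n$, let $p(k)$ be the largest value of $\pi$ on reads up to position $k$, or 0 if there are none. Call $t_p\cdots t_n$ a **tail** if $p(n)\le p\le n$.

**Suppose that a run ends in the bad state.** Let $\nu$ be stationary with positive confidence. The first rules give $\nu(\star)>0$ and $\nu(t_0)>0$. Assume that $t_{p(k)}\cdots t_k$ has positive probability. Then so does its suffix $z=t_{p(k+1)}\cdots t_k$, and $z\Rightarrow t_{k+1}$ is a rule. By induction, a forbidden transition has positive probability, a contradiction. Lemmas 2.1 and 3.1 give $v_I=0$.

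**Suppose that no run enters the bad state.** A factor of a tail is a tail of a prefix of the same run. If $z=t_p\cdots t_n$ is a tail and $z\Rightarrow t$ is a rule with $t\in\Delta$, then $zt$ is a tail. This is clear for a write. For a read, set $\pi(n+1)=p$. The previous read, if there is one, concerns a different message, so $\pi$ stays strictly increasing.

Put $\eta=1/(2|\Delta|)$, and give the sortie $\star z$ weight $\eta^{|z|}$ for each tail $z$. The total weight is at most 1, and the sum of weight times length is finite. The only words over $\Delta$ that occur are tails, so no forbidden transition occurs. The occurrences of a tail $z$ have weight at most

$$\sum_{k,l\ge0}|\Delta|^{k+l}\eta^{|z|+k+l}=4\eta^{|z|}.$$

A rule $z\Rightarrow t$ is obeyed by the sortie $\star zt$, of weight $\eta^{|z|+1}$. A rule $t\Rightarrow\star$ is obeyed by $\star t$, and the rule $\star\Rightarrow t_0$ by $\star t_0$, each of weight $\eta$. So every obeyed fraction is at least $\eta/4$. Lemmas 3.3 and 3.1 give $v_I\ge1/(8|\Delta|)\ge1/(8|T|)$.

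The whole reduction is primitive recursive, which proves the theorem. $\square$
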